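# A short convergence proof for Badea's multigrid methods for quasi-variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Badea's global convergence theorem for four multilevel subspace correction methods in a reflexive Banach space. The inequality to be solved contains the derivative of a functional, strongly monotone and Lipschitz on bounded sets, and an operator with a sufficiently small Lipschitz constant. The problem is assumed coercive, and its convex set is assumed to have a stable level decomposition. We test each local inequality with a fixed fraction of the corresponding component of the error. The sum of these inequalities is the required contraction estimate, with a remainder bounded by minus a square. The convergence condition and the rate are exactly the original ones, and the four methods are treated together.

## 1. Introduction

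The study of multigrid methods for obstacle problems goes back to the 1980s. We mention the papers of Mandel [7] and Kornhuber [6], and refer to Gräser and Kornhuber [5] for a survey. Rates valid from the first iteration were obtained by Tai and Xu [12] for unconstrained convex minimization, by Tai [11] for constraint decomposition methods, and by Badea, Tai and Wang [4] for a multiplicative Schwarz method. Badea treated inequalities containing a contraction operator in [1], and multigrid methods with a level decomposition of the convex set in [2].

These last two directions meet in Badea's paper [3], which concerns the problem

$$
u\in K:\qquad \langle F'(u)+T(u),\,v-u\rangle\ge 0\quad\text{for all } v\in K. \tag{1}
$$

Its main result, [3, Theorem 2.1], gives an explicit global rate for four algorithms when the decomposition of $K$ is stable and the Lipschitz constant of $T$ is small compared with the convexity constant of $F$. The only proof of that theorem known to us is the original one. It bounds the corrections by the decrease of an energy, and separately bounds the error at the new iterate by the corrections. The two bounds are coupled through $T$, and are combined by introducing and optimizing three Young parameters. Boundedness of the approximations takes two inductions, one of which depends on the variant of the algorithm.

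Here we prove the same theorem, with the same constants, without this coupling. If $1-\theta$ is the claimed rate, we decompose the error at the *old* iterate and use $\theta$ times its components as test elements. Summation gives the contraction directly, and no parameter has to be optimized. The same local inequality keeps all intermediate approximations in one sublevel set of the energy.

The ingredients have precedents. Comparing with a point on the segment from the iterate to the solution is a standard device for gradient methods (see Nesterov [8]), and Park [9] carried that analysis over to additive Schwarz methods. For successive corrections, the closest argument we know is Park's [10, Proposition 3.4], which also uses the old iterate and a convex combination. It concerns a quadratic energy plus a convex term on a Hilbert space, with no operator $T$. The energy used below and the Lipschitz estimate of the $T$-terms are as in [3], and the telescoping estimate for $F'$ is the usual one (see [12, 3]). Our proof of the theorem invokes no result of these papers.

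Section 2 contains the hypotheses, the algorithms, the theorem and its proof. In Section 3 we read off the dependence on the number of levels.

## 2. Abstract convergence results

Let $V$ be a real reflexive Banach space with closed subspaces $V_1,\dots,V_J=V$. Let $V_{ji}$, $1\le i\le I_j$, be closed subspaces of $V_j$, and put $I=\max_j I_j$. The set $K\subset V$ is nonempty, closed and convex, and

$$K=K_1+\dots+K_J\quad\text{with convex sets } K_j\subset V_j .$$

We number the pairs $(j,i)$ by $p=1,\dots,m$, where $m\le IJ$, in the order in which the algorithms visit them:

$$(J,1),\dots,(J,I_J),\ (J-1,1),\ \dots,\ (1,I_1).$$

If the $p$-th pair is $(j,i)$, we write $W_p=V_{ji}$ and $j(p)=j$. Let $C_1>0$ satisfy

$$
\Big\|\sum_p z_p\Big\|\le C_1\Big(\sum_p\|z_p\|^2\Big)^{1/2}\quad\text{for all } z_p\in W_p. \tag{2}
$$

Given level components $\xi_j\in K_j$ and corrections $w_q\in W_q$ for $q<p$, the admissible corrections at step $p$ form the convex set

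$$
A_p=\Big\{z\in W_p:\ \xi_{j(p)}+\sum_{q<p,\ j(q)=j(p)}w_q+z\in K_{j(p)}\Big\}. \tag{3}
$$

In this notation, the decomposition hypothesis of [3] is the following.

**Assumption 1.** There are $C_2,C_3>0$ such that every $x\in K$ has a decomposition $x=\xi_1+\dots+\xi_J$, $\xi_j\in K_j$, with this property. Whenever $v\in K$ and $w_p\in A_p$ for $p=1,\dots,m$, there exist $v_p\in A_p$ such that

$$
\sum_p v_p=v-x,\qquad \sum_p\|v_p\|^2\le C_2^2\|v-x\|^2+C_3^2\sum_p\|w_p\|^2. \tag{4}
$$

Let $F$ be Gâteaux differentiable on $K$ and let $T:K\to V'$. We suppose that for each $M>0$ there are $\alpha_M,\beta_M,c_M>0$ such that, for all $x,y\in K$ of norm at most $M$,

$$
\langle F'(y)-F'(x),y-x\rangle\ge\alpha_M\|y-x\|^2,\qquad \|F'(y)-F'(x)\|_{V'}\le\beta_M\|y-x\|, \tag{5}
$$

$$
\langle F'(y)-F'(x),z\rangle\le\beta_M\,\beta_{j(p)j(q)}\|y-x\|\,\|z\|\quad\text{if } y-x\in W_q,\ z\in W_p, \tag{6}
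$$

$$
\|T(y)-T(x)\|_{V'}\le c_M\|y-x\|. \tag{7}
$$

Here $0<\beta_{jk}=\beta_{kj}\le1$, and (5) always allows $\beta_{jk}=1$. In [3], inequality (6) is stated for $\|z\|\le M$, which is equivalent by homogeneity. If $K$ is unbounded, we also assume coercivity: $F(v_n)+\langle T(y_n),v_n\rangle\to\infty$ whenever $y_n,v_n\in K$, $(y_n)$ is bounded and $\|v_n\|\to\infty$.

**Algorithm 1.** Choose $u^0\in K$. Given $u^n\in K$, put $x_0=u^n$ and decompose it as in Assumption 1. For $p=1,\dots,m$, find $w_p\in A_p$ such that $x_p=x_{p-1}+w_p$ satisfies

$$
\langle F'(x_p)+T(y_p),\,z-w_p\rangle\ge0\quad\text{for all } z\in A_p, \tag{8}
$$

where $y_p$ is one of $x_0,\dots,x_p$. Set $u^{n+1}=x_m$.

The four variants in [3] are $y_p=x_p$, $x_{p-1}$, $x_{p-i}$ and $x_0$, where $(j,i)$ is the $p$-th pair. By (3), each level component stays in its set $K_j$ throughout an iteration. Hence $x_p\in K$ and $0\in A_p$ for every $p$.

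To state the theorem we use the following constants, which depend on $M$:

$$
\begin{gathered}
b=\beta_M I\max_k\sum_{j=1}^J\beta_{kj},\qquad \gamma=c_M(IJ)^{1/2},\qquad a=\frac12\Big(\frac{\alpha_M}{2}-\gamma C_1\Big),\\
P=(b+\gamma C_1)D,\qquad R=(b+\gamma C_1)C_2+\gamma D,\qquad \tilde C_1=\frac Pa+\frac R\gamma,
\end{gathered} \tag{9}
$$

where $D=1+C_1C_2+C_3$.

**Theorem 2.1** (Badea [3]). *In the above setting, suppose that Assumption 1, conditions (5)–(7) and, for unbounded $K$, the coercivity condition hold. Suppose also that, for every $M>0$,*

$$
a>0\qquad\text{and}\qquad P\frac{\gamma^2}{a^2}+2R\frac{\gamma}{a}\le\frac{\alpha_M}{2}-\gamma C_2. \tag{10}
$$

*Let $u$ be the solution of (1), and put $E(v)=F(v)-F(u)+\langle T(u),v-u\rangle$. Then there is an $M>0$ which bounds the norms of $u$, $u^0$ and all the approximations $x_p$ in all iterations of Algorithm 1. With this $M$, for all $n\ge0$,*

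$$
E(u^n)\le\Big(\frac{\tilde C_1}{\tilde C_1+1}\Big)^nE(u^0),\qquad
\|u^n-u\|^2\le\frac2{\alpha_M}\Big(\frac{\tilde C_1}{\tilde C_1+1}\Big)^nE(u^0). \tag{11}
$$

**Remark 1.** These are precisely the conditions and the rate of [3]. The auxiliary constants there are $\tilde C_2=a$ and $\tilde C_3=\gamma^2/a$. Thus [3, (18)] says that $a>0$, while [3, (19)] and [3, (22)] read

$$
\frac{\alpha_M}2-b\frac\gamma a\Big(D\frac\gamma a+2C_2\Big)-\gamma\Big(C_1D\frac{\gamma^2}{a^2}+2(D+C_1C_2)\frac\gamma a+C_2\Big)\ge0,
$$

$$
\tilde C_1=b\Big(\frac Da+\frac{C_2}\gamma\Big)+\gamma\Big(\frac{C_1D}a+\frac{D+C_1C_2}\gamma\Big).
$$

Collecting terms gives (10) and the value of $\tilde C_1$ in (9).

*Proof of Theorem 2.1.* Fix $n$, let $M>0$ be any bound for the norms of the finitely many points $u,x_0,\dots,x_m$, and write $\alpha=\alpha_M$. We have $E'=F'+T(u)$. Integrating (5) along a segment gives, for $x,y\in K$ of norm at most $M$,

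$$
E(x)+\langle E'(x),y-x\rangle+\frac\alpha2\|y-x\|^2\le E(y). \tag{12}
$$

For $x=u$, this and (1) yield

$$
\frac\alpha2\|y-u\|^2\le E(y). \tag{13}
$$

For $x=x_p$ and $y=x_{p-1}$, inequalities (12) and (8) yield, for all $z\in A_p$,

$$
E(x_p)-E(x_{p-1})+\frac\alpha2\|w_p\|^2\le\langle E'(x_p),z\rangle+\langle T(y_p)-T(u),z-w_p\rangle. \tag{14}
$$

*Step 1: contraction.* Put $e=\|x_0-u\|$, $s=(\sum_p\|w_p\|^2)^{1/2}$ and $\theta=1/(1+\tilde C_1)$. Assumption 1 provides $v_p\in A_p$ with

$$\sum_pv_p=u-x_0,\qquad r:=\Big(\sum_p\|v_p\|^2\Big)^{1/2}\le C_2e+C_3s\le C_2e+Ds.$$

Since $A_p$ is convex and contains $0$, we may take $z=\theta v_p$ in (14). Summing over $p$, we get

$$
\begin{aligned}
E(x_m)-E(x_0)+\frac\alpha2s^2\le{}&\theta\langle E'(x_0),u-x_0\rangle+\theta\sum_p\langle F'(x_p)-F'(x_0),v_p\rangle\\
&+\sum_p\langle T(y_p)-T(u),\theta v_p-w_p\rangle .
\end{aligned} \tag{15}
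$$

By (12), the first term on the right is at most $-\theta E(x_0)-\theta\frac\alpha2e^2$.

In the second, we write $F'(x_p)-F'(x_0)=\sum_{q\le p}(F'(x_q)-F'(x_{q-1}))$ and use (6):

$$
\sum_p\langle F'(x_p)-F'(x_0),v_p\rangle\le\sum_{p,q}\beta_M\beta_{j(p)j(q)}\|w_q\|\,\|v_p\|\le b\,s\,r.
$$

The last step is the Cauchy–Schwarz inequality with the weights $\beta_M\beta_{j(p)j(q)}$, whose row and column sums are at most $b$.

In the third, $\|y_p-u\|\le e+C_1s$ by (2), and $\sum_p\|\theta v_p-w_p\|\le(IJ)^{1/2}(\theta r+s)$. By (7), this term is at most $\gamma(e+C_1s)(\theta r+s)$.

Inserting these three bounds and $r\le C_2e+Ds$ into (15), we obtain

$$
E(x_m)-(1-\theta)E(x_0)\le-(2a-\theta P)s^2+(\gamma+\theta R)\,es-\theta\Big(\frac\alpha2-\gamma C_2\Big)e^2. \tag{16}
$$

Now $1/\theta=1+P/a+R/\gamma$, so $\theta P\le a$ and $\theta R\le\gamma$. Also, by $\gamma\le R$ and (10),

$$
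\frac{\gamma^2}{a\theta}=P\frac{\gamma^2}{a^2}+(R+\gamma)\frac\gamma a\le\frac\alpha2-\gamma C_2. \tag{17}
$$

The right side of (16) is therefore at most

$$-as^2+2\gamma es-\frac{\gamma^2}{a}e^2=-\frac{(as-\gamma e)^2}{a}\le0,$$

and we have proved that

$$
E(u^{n+1})\le(1-\theta)E(u^n). \tag{18}
$$

*Step 2: one $M$ for all iterations.* Take $z=0$ in (14), sum over $p\le k$, and put $s_k=(\sum_{p\le k}\|w_p\|^2)^{1/2}$. For these $p$ we have $\|y_p-u\|\le e+C_1s_k$, so

$$
E(x_k)-E(x_0)\le\gamma es_k-2as_k^2\le\frac{\gamma^2}{8a}e^2\le\frac\alpha2e^2\le E(x_0),
$$

by (17) and (13). Thus every iteration satisfies $E(x_k)\le2E(u^n)$ for all $k$ and, by (18), $E(u^{n+1})\le E(u^n)$. Neither inequality involves $M$. Consequently $u$ and all the approximations lie in the set

$$\{v\in K:\ E(v)\le2E(u^0)\},$$

which is bounded, by coercivity or because $K$ is. A bound $M$ for this set can be used in (18) for every $n$. Since $1-\theta=\tilde C_1/(\tilde C_1+1)$, iterating (18) and applying (13) gives (11). ∎

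**Remark 2.** Solvability is a separate matter, settled by the usual fixed point argument (compare [3, Proposition 1]). We recall it for completeness. Unless $K$ is a single point, Assumption 1 forces some $W_p\ne\{0\}$. Then $C_1\ge1$, and $a>0$ gives $c_M<\alpha_M/2$. For $y\in K$, the functional $F+\langle T(y),\cdot\rangle$ is strictly convex and lower semicontinuous on $K$, with bounded sublevel sets. It therefore has a unique minimizer $Sy$. Adding the optimality conditions for $Sy$ and $Sy'$ and using (5) and (7) gives $\|Sy-Sy'\|\le\frac12\|y-y'\|$. Hence (1) has exactly one solution. If the sets $K_j$ are closed, the same argument on $x_{p-1}+A_p\subset K$ solves (8).

## 3. Multilevel and multigrid methods

Since the constants are unchanged, the finite element applications in [3, Sections 3 and 4] carry over as they stand. The form (9) also makes the dependence on $J$ easy to see.

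**Corollary 1.** *Suppose that the hypotheses of Theorem 2.1 other than (10) hold, with $\alpha_M\le\beta_M$ and $C_2\ge1$. Let $\Lambda$ be an upper bound for $I$, $C_1$, $C_3$ and $\max_k\sum_j\beta_{kj}$. There is a constant $C$, depending only on $\Lambda$, such that if*

$$
J^{1/2}C_2\le\frac1C\,\frac{\alpha_M^2}{c_M\beta_M}\quad\text{for every } M>0,
$$

*then the conclusions of Theorem 2.1 hold, and*

$$\tilde C_1\le C\,\frac{\beta_M}{c_M}\,\frac{C_2}{J^{1/2}}.$$

*Proof of Corollary 1.* We drop the index $M$ and write $\lesssim$ for an inequality up to a factor depending only on $\Lambda$. Let $\varepsilon=c\beta J^{1/2}C_2/\alpha^2\le1/C$. Then $\gamma\le\gamma C_2\lesssim\varepsilon\alpha$. For $C$ large enough we get $a\ge\alpha/8$, $\gamma\le a$, $\gamma C_2\le\alpha/4$ and $P,R\lesssim\beta C_2$. It follows that

$$P\frac{\gamma^2}{a^2}+2R\frac\gamma a\lesssim\frac{\beta C_2\gamma}{\alpha}\lesssim\varepsilon\alpha,$$

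which gives (10) for large $C$. Finally, $\tilde C_1\le(P+R)/\gamma\lesssim\beta C_2/(cJ^{1/2})$. ∎

For the multigrid $V$-cycle applied to a one-obstacle problem with linear finite elements, the estimates collected in [3, (37)–(42)] give $\Lambda$ independent of $J$, with $I$ understood as a number of colors. They give $C_2$ of order $J^{1/2}$ in one space dimension and of order $J$ in two. With those estimates, Corollary 1 recovers the bound on the number of levels and the rate in [3, Corollary 1].
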